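# How Many Noisy Samples Does a Minimum-Norm Shallow Denoiser Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser is trained on $M$ noisy copies of each of $N$ clean points in $\mathbb R^d$. The closed forms of Zeno et al. for minimum-norm shallow ReLU denoisers solve a surrogate of this problem, in which the network is constant on a ball around each clean point. We determine how large $M$ must be for the surrogate to describe the true minimizer. For co-linear data in high dimension, the threshold is of order $Nd$, however small the noise. Below it, every minimizer costs a vanishing fraction of the closed form. On fresh noise it does no better than a linear projection, even at the training points. Above it, every minimizer has asymptotically the cost, alignment and flatness of the closed form. Order $Nd$ is also the worst case over all data in a subspace of fixed dimension. For equally spaced data in a fixed dimension $d\ge3$, the threshold is $N^{(d-3)/(d+3)}$ up to logarithms. A polynomial delay thus occurs in $\mathbb R^4$, but not in $\mathbb R^2$ or $\mathbb R^3$.

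## 1 Introduction

Explicit formulas for trained neural networks are rare. Zeno et al. (2023) obtained several for shallow ReLU denoisers that interpolate their data with minimal weight norm. In their solutions, the network ignores all directions orthogonal to the clean data, and along a line or a ray of data it is a staircase with one flat step per clean point. Zeno et al. (2025) used these formulas to study memorization in diffusion models.

In more than one dimension, the formulas are proved after the noisy samples are replaced by solid balls. Zeno et al. (2023) support this replacement with experiments. They list the case $M\ll d$ as a limitation, and suggest $(M-1)$-dimensional discs as a refinement. For $M>d$ the discs are balls again, so one might expect the formulas to apply as soon as $M$ is large compared with $d$.

We show that this expectation is off by a factor of $N$. A network can fit finitely many samples without being flat. It can project each input onto the data subspace, recognize the sample by its noise *outside* the subspace, and subtract a stored correction. A staircase pays for each clean point separately, whereas the stored corrections share neurons across all clean points. They remain the cheaper option long after $M$ passes $d$.

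**Our Contributions.** We analyze the finite-sample problem itself, with no restriction on the width. In high dimension,

- We prove that the ball model fails for co-linear data when $M\ll Nd$, and is accurate when $M\gg Nd$ (Theorem 1). There is no logarithmic gap between the two statements.
- We find the minimal cost up to constants. It is $\min\{N,\sqrt{NM/d}\}$.
- We show that $M\gg Nd$ suffices for all data in a subspace of fixed dimension, and that order $Nd$ is also necessary for data on a bounded number of rays (Corollary 1).

In fixed dimension,

- We find the exact exponent of the threshold, $\max\{d-3,0\}/(d+3)$ (Theorem 2).

## 2 Preliminaries and problem setting

**The training data.** The clean points $x_1,\dots,x_N\in\mathbb R^d$ are distinct and deterministic. The noisy samples are $y_{n,m}=x_n+\sigma\epsilon_{n,m}$ for $m\in[M]$, with independent $\epsilon_{n,m}\sim\mathcal N(0,I_d)$. Their total number is $T=NM$. We also index them by $i\in[T]$, writing $y_i=x_{n(i)}+\sigma\epsilon_i$.

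**The model.** A *network* is a function
$$f(y)=\sum_{k=1}^K a_k[w_k^\top y+b_k]_++Vy+v_0,\qquad \|w_k\|=1,$$
with $K$ finite but arbitrary. Its *cost* $R(f)$ is the infimum of $\sum_k\|a_k\|$ over all representations. Minimizing it corresponds to weight decay with free biases and a free skip connection. We always use a representation that attains the infimum, obtained by merging units with a common boundary.

A *min-cost solution* attains
$$R^*=\min\{R(f):\ f(y_{n,m})=x_n\ \text{ for all }n,m\}.\tag{1}$$
One exists almost surely (Appendix B). The *ball model* replaces the constraint in (1) by $f(y)=x_n$ for all $\|y-x_n\|\le\rho$.

**Measuring flatness.** Let $n$ be uniform on $[N]$, and let $\epsilon\sim\mathcal N(0,I_d)$ be fresh noise. Define
$$h_f(n,\epsilon)=\frac{f(x_n+\sigma\epsilon)-x_n}{\sigma},\qquad \operatorname{mse}(f)=\mathbb E\|h_f\|^2,\qquad \operatorname{err}(f)=\mathbb E\min\{\|h_f\|,1\}.$$
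Thus $\operatorname{err}(f)\to0$ means that, at the training points, $f$ removes nearly all of the noise on nearly all draws.

**Co-linear data and low noise.** The data are *co-linear* if $x_n=c_nu$ for a unit vector $u$ and $c_1<\dots<c_N$. Put $\Delta_n=c_{n+1}-c_n$ and $\Delta=\min_n\Delta_n$. We consider sequences of problems with $N\to\infty$.

**Assumption 1.** $\sigma\sqrt{\log T}/\Delta\to0$.

There is no lower bound on $\sigma>0$, so the noisy clusters may be as well separated as we like.

Throughout, $G$ is a standard normal variable, and "w.h.p." means with probability tending to one over the training noise. The constants $C$ depend only on parameters declared fixed. All $o(\cdot)$ terms are deterministic and uniform over min-cost solutions.

## 3 Basic properties of flat denoisers

For co-linear data and $\rho<\Delta/2$, the solution of the ball model is the staircase
$$f_\rho(y)=u\Big(c_1+\sum_{n<N}\frac{\Delta_n}{\Delta_n-2\rho}\big([u^\top y-c_n-\rho]_+-[u^\top y-c_{n+1}+\rho]_+\big)\Big)$$
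(Zeno et al., 2023, Corollary 1). It equals $x_n$ on the slab $|u^\top y-c_n|\le\rho$. For $\rho=2\sigma\sqrt{\log T}$ it therefore fits all the samples w.h.p., and Assumption 1 gives
$$R^*\le\sum_{n<N}\frac{2\Delta_n}{\Delta_n-2\rho}=(2+o(1))N.\tag{2}$$

The staircase has $\operatorname{err}\to0$. In contrast, the projector $y\mapsto uu^\top y$ keeps all the noise along the line, so its $\|h_f\|$ is distributed as $|G|$. To describe these two behaviors, we measure the part of the cost aligned with the line by
$$R_u(f)=\sum_k\|a_k\|\,|w_k^\top u|\le R(f).$$

**Definition 1.** A sequence of denoisers *follows the ball model* if
$$\operatorname{err}(f)\to0,\qquad R(f)=(2+o(1))N,\qquad R_u(f)=(1-o(1))R(f).$$
It is *no better than the projector* if $R(f)=o(N)$ and
$$\mathbb P(\|h_f\|\le\tau)\le\mathbb P(|G|\le\tau)+o(1)\quad\text{for every }\tau>0.\tag{3}$$

By Fatou's lemma, (3) implies $\operatorname{mse}(f)\ge1-o(1)$ and $\operatorname{err}(f)\ge\mathbb E\min\{|G|,1\}-o(1)$.

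The next lemma shows that flatness is expensive for any network, whether or not it interpolates.

**Lemma 1.** *Suppose the data are co-linear, $N\to\infty$ and $\sigma/\Delta\to0$.*

*(a) If $R(f)=o(N)$, then (3) holds.*

*(b) Once $\sigma<\Delta/4$, every network satisfies, for all $\eta\in(0,1)$,*
$$R_u(f)\ge2(1-\eta)\big(N-1-16N\operatorname{err}(f)/\eta\big).$$
*In particular, if $N\ge4$ and $R(f)\le N/4$, then $\operatorname{err}(f)\ge1/64$.*

The proof is in Appendix A.

## 4 The ball model needs order $Nd$ samples per point in high dimension

We begin with two bounds that hold for arbitrary low-dimensional data. In this section $r$ and $A$ are fixed, $d\to\infty$, $T\le d^A$, and the clean points lie in an $r$-dimensional subspace $\mathcal S$. The proofs are in Appendix C.

**Proposition 1.** *For every $\sigma>0$, w.h.p. $R^*\le C\sqrt{T/d+\log d}$.*

The positions of the clean points play no role in this bound. The network behind it is the projector onto $\mathcal S$, minus a correction whose input weights are all *orthogonal* to $\mathcal S$.

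Conversely, an interpolant that is much cheaper than $\sqrt{T/d}$ has to be flat.

**Proposition 2.** *Let $T>d$, and let $S\le T$ be deterministic. W.h.p., every interpolating network with values in $\mathcal S$ and cost at most $S$ satisfies*
$$\operatorname{err}(f)\le C\Big(S\sqrt{d/T}+\sqrt{(N+d)\log d\,/\,T}\Big).$$

Storing the noise thus costs about $\sqrt{NM/d}$, while flatness on a line costs about $2N$. Comparing the two gives our main result.

**Theorem 1.** *Suppose the data are co-linear, $N\ge\log d$, and Assumption 1 holds. Then w.h.p.:*

*(a) If $M/(Nd)\to0$, every min-cost solution is no better than the projector.*

*(b) If $M/(Nd)\to\infty$, every min-cost solution follows the ball model.*

*(c) If $T/((N+d)\log d)\to\infty$, then*
$$C^{-1}\min\{N,\sqrt{NM/d}\}\le R^*\le C\min\{N,\sqrt{NM/d}\}.$$

For example, take $N=d$ and $M=d^{3/2}$. Each cluster has far more samples than dimensions. Yet the minimal cost is of order $d^{3/4}$, whereas the ball model predicts at least $2(d-1)$.

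Theorem 1 also limits the subspace theorem of Zeno et al. (2023, Theorem 2), by which solutions of the ball model depend only on the projection of $y$ onto $\mathcal S$. Suppose $M\ge2$ and an interpolant depends only on $u^\top y$. It has a chord of slope zero in each cluster, and w.h.p. a chord of slope $1-o(1)$ in each gap. It therefore costs at least $(2-o(1))N$. So for $2\le M\ll Nd$, w.h.p. *no* solution of (1) has the subspace property.

The line is the worst case among low-dimensional data.

**Corollary 1.** *Let $N\ge\log d$, and let $\sigma$ be small enough in terms of the clean points and $T$. Then w.h.p.:*

*(a) If $M/(Nd)\to\infty$, every min-cost solution has $\operatorname{err}(f)=o(1)$.*

*(b) If the clean points lie on a bounded number of lines through the origin and $M/(Nd)\to0$, every min-cost solution has $\operatorname{mse}(f)\ge1-o(1)$.*

Part (b) covers Theorem 3 of Zeno et al. (2023) when the number of rays is bounded.

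## 5 A polynomial delay begins in dimension four

Now fix $d\ge2$ and $A$. Let $x_n=nu$, $N\to\infty$ and $M\le N^A$, and suppose Assumption 1 holds. Set
$$\bar d=\max\{d,3\},\qquad \theta=\frac12+\frac3{2\bar d},\qquad \gamma=\frac1\theta-1=\frac{\bar d-3}{\bar d+3}.$$
The two bounds of Section 4 have the following counterparts. The proofs for this section are in Appendix D.

**Proposition 3.** *If $d\ge4$ and $M\le N$, then w.h.p. $R^*\le T^{\theta}\log^4T$.*

**Proposition 4.** *Let $M\ge\log^{\bar d+3}T$, and let $S\le T$ be deterministic. W.h.p., every interpolating network with values in $\mathbb Ru$ and cost at most $S$ satisfies*
$$\operatorname{err}(f)\le S\,T^{-\theta}\log^5T+C/\log T.$$

**Theorem 2.** *There is a constant $C$ such that w.h.p.:*

*(a) If $d\ge4$ and $M\le N^{\gamma}/\log^CN$, every min-cost solution is no better than the projector.*

*(b) If $d\ge2$ and $M\ge N^{\gamma}\log^CN$, every min-cost solution follows the ball model.*

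*(c) If $d\ge4$ and $M\ge\log^CN$, then $R^*$ is within a factor $\log^CN$ of $\min\{N,T^\theta\}$.*

Here is an informal reason for the critical dimension. Storing the noise of $L$ consecutive clusters together costs about $(LM)^{1/2+3/(2d)}$. Doing so for all $N/L$ groups costs
$$(N/L)\,(LM)^{1/2+3/(2d)},$$
which decreases with $L$ exactly when $d>3$. In the plane, sharing neurons between clusters gains no power of $N$, so planar experiments cannot exhibit the polynomial delay.

## 6 Related works

The function-space view of weight decay goes back to Savarese et al. (2019) and Ongie et al. (2020). The problem studied here is due to Zeno et al. (2023). They solve (1) for $d=1$ and the ball model for several configurations in higher dimension. Zeno et al. (2025) also analyze the ball model. We know of no earlier published threshold for its validity.

The number of noisy copies per point has been studied in other models. George, Veiga and Macris (2025) find that increasing it promotes memorization with random features, and Urfin et al. (2026) include it in a spectral analysis of training. Kausik et al. (2023) and Ghane et al. (2026) analyze linear denoisers. Our threshold depends on the first layer being optimized, which is what provides the factor $1/\sqrt d$ in Proposition 1.

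The closest mechanism is that of Ardeshir, Hsu and Sanford (2023). They show that minimum-norm interpolants of parity are not ridge functions, and that they fail to generalize from samples that are cheap to memorize. We use the same comparison between memorization and structure. The role of irrelevant coordinates in absorbing residuals is familiar from linear interpolation (Zhou, Sutherland and Srebro, 2020).

Bubeck et al. (2020) approximately memorize bounded labels at polynomially many points, with cost $\sqrt{T/d}$ times logarithmic factors in our normalization. They also control the width, and they prove a lower bound by Rademacher averages. Like them, we use activations with no low-degree Hermite component. Our Lemma 4 treats only Gaussian labels, but it is exact and loses no logarithm. It combines a Riesz product, a classical interpolation device, with a second-moment computation of the kind used for high-temperature spin glasses (Aizenman, Lebowitz and Ruelle, 1987).

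The exponent $\frac12+\frac3{2d}$ is known from the approximation of zonoids and shallow networks (Matoušek, 1996; Bach, 2017; Siegel and Xu, 2024). Proposition 4 adapts the local linearization of neurons from this literature to all scales of a row of clusters. The Plancherel step in Lemma 2 follows the idea behind the Sobolev embedding of Mao, Siegel and Xu (2024).

## 7 Discussions

**Conclusions.** Low noise and many samples per dimension do not by themselves justify the ball model. For co-linear data, its predictions hold from order $Nd$ samples per point in high dimension, and from about $N^{(d-3)/(d+3)}$ in fixed dimension $d\ge4$. They fail below these thresholds. In that range, a minimum-norm denoiser fits every noisy sample exactly without becoming flat around the clean points.

**Limitations.** We locate the threshold up to constants in high dimension, and up to logarithms in fixed dimension. Above it, we prove that the residual tends to zero in probability. We prove neither convergence in mean square nor exact equality with the staircase. The dimension of the data subspace is fixed, and the threshold may be different when it grows. Finally, our errors are measured at the training points. They describe memorization, not performance on new clean data.

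## References

- M. Aizenman, J. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 1987.
- N. Ardeshir, D. Hsu, C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. *COLT*, 2023.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- A. J. George, R. Veiga, N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. Preprint, 2025.
- R. Ghane, D. Akhtiamov, B. Hassibi. Precise performance of linear denoisers in the proportional regime. arXiv:2603.18483, 2026.
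- C. Kausik, K. Srivastava, R. Sonthalia. Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. arXiv:2305.17297, 2023.
- T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
- R. Urfin, T. Bonnaire, G. Biroli, M. Mézard. First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377, 2026.
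- C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger, D. Soudry. How do minimum-norm shallow denoisers look in function space? *NeurIPS*, 2023.
- C. Zeno, H. Manor, G. Ongie, N. Weinberger, T. Michaeli, D. Soudry. When diffusion models memorize: inductive biases in probability flow of minimum-norm shallow neural nets. *ICML*, 2025.
- L. Zhou, D. Sutherland, N. Srebro. On uniform convergence and low-norm interpolation learning. *NeurIPS*, 2020.

## A Proofs of Results in Section 3

**Proof of Lemma 1.** Write the fresh noise as $\epsilon=\xi u+z$ with $z\perp u$. Condition on $z$, and set $F(t)=u^\top f(tu+\sigma z)$. This function is piecewise linear, and the total variation of $F'$ is at most $R_u(f)$. Moreover,
$$\|h_f(n,\epsilon)\|\ge|F(c_n+\sigma\xi)-c_n|/\sigma .$$

*(a)* Fix an integer $J$, a number $b>0$ and $\eta\in(0,1/4)$. Divide $[N]$ into blocks of $J$ consecutive indices, discarding fewer than $J$. To the block $\{i,\dots,j\}$ attach the interval $(c_i-\Delta/2,\,c_j+\Delta/2)$. These intervals are disjoint, so $F'$ has variation above $\eta$ on at most $R(f)/\eta$ of them.

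Consider any other block, and take $N$ so large that $b\sigma<\Delta/2$. For $n$ in the block, let
$$E_n=\{\xi\in[-b,b]:\ |F(c_n+\sigma\xi)-c_n|\le\tau\sigma\}.$$
If two of these sets are nonempty, then $F$ has a chord in the interval with slope at least $(\Delta-2\tau\sigma)/(\Delta+2b\sigma)$. This exceeds $1-\eta$ for large $N$, so $F'\ge1-2\eta$ throughout the interval. Each $E_n$ is then an interval of length at most $2\tau/(1-2\eta)$, and has Gaussian measure at most $\mathbb P(|G|\le\tau/(1-2\eta))$. Otherwise, at most one $E_n$ in the block is nonempty.

Summing over blocks and averaging over $z$,
$$\mathbb P(\|h_f\|\le\tau)\le\mathbb P\Big(|G|\le\frac{\tau}{1-2\eta}\Big)+\mathbb P(|G|>b)+\frac1J+\frac JN\Big(\frac{R(f)}\eta+1\Big).$$
Let $N\to\infty$, and then let $J,b\to\infty$ and $\eta\to0$.

*(b)* Call $n$ *good* if there are $\xi_n^-\in[-2,-1]$ and $\xi_n^+\in[1,2]$ with $|F(c_n+\sigma\xi_n^\pm)-c_n|\le\eta\sigma$. Since $\mathbb P(1\le G\le2)>1/8$, the expected number of bad indices is at most
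$$8N\,\mathbb P(\|h_f\|>\eta)\le8N\operatorname{err}(f)/\eta.$$

For each good $n$, there is a point $t_n$ between $c_n+\sigma\xi_n^-$ and $c_n+\sigma\xi_n^+$ with $F'(t_n)\le\eta$. If $n+1$ is also good, the chord from $c_n+\sigma\xi_n^+$ to $c_{n+1}+\sigma\xi_{n+1}^-$ has slope at least $(\Delta_n-2\eta\sigma)/(\Delta_n-2\sigma)\ge1$. So $F'$ varies by at least $2(1-\eta)$ on $[t_n,t_{n+1}]$.

Each bad index spoils at most two of the $N-1$ consecutive pairs. Summing over the others and averaging over $z$ proves the inequality. The last assertion is the case $\eta=1/2$. ∎

## B Auxiliary Results

We use standard probabilistic tools as in Boucheron et al. (2013): symmetrization, contraction, bounded differences, Gaussian concentration, the Sudakov–Fernique inequality, and the maximal inequality for sub-Gaussian variables.

### B.1 Existence and range of minimizers

The samples are almost surely distinct. Projecting them onto a generic line and interpolating there shows that (1) is feasible. A unit with $|b|>\max_i\|y_i\|$ is affine on the samples. Hence, modulo affine maps, the sample values of the networks of cost at most one form the convex hull of a compact set in a finite-dimensional space. This hull is compact, so the minimum in (1) is attained.

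If the clean points lie in $\mathcal S$ and $T>d$, then almost surely every min-cost solution takes values in $\mathcal S$. Indeed, projecting the output onto $\mathcal S$ preserves the constraints, and lowers the cost unless all $a_k\in\mathcal S$. The component of $f$ orthogonal to $\mathcal S$ is therefore affine. It vanishes at $T>d$ points in general position, so it is zero. Thus Propositions 2 and 4 apply to min-cost solutions.

### B.2 Interpolation at separated points

Given distinct $p_1,\dots,p_T\in\mathbb R^q$ and $v\in\mathbb R^T$, let $\|v\|_*$ be the least cost of a scalar network $g$ with $g(p_i)=v_i$ for all $i$. The minimum is attained, as above. This is a seminorm on $\mathbb R^T$, so Jensen's inequality applies to it.

Let $H:\mathbb R\to\mathbb R$ be smooth or piecewise linear, and put $m_w=\max_i|w^\top p_i|$. Interpolating $H$ linearly between the nodes $w^\top p_i$ gives
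$$\big\|(H(w^\top p_i))_i\big\|_*\le\|w\|\cdot\mathrm{TV}\big(H';[-m_w,m_w]\big).\tag{4}$$

**Lemma 2.** *Let $T\ge2$ and $\|p_i\|\le\varrho$. Suppose $\|p_j-p_i\|\ge\delta_i>0$ whenever $j\ne i$, and let $I_\delta=\{i:\delta_i=\delta\}$. For every $v\in\mathbb R^T$ there is $\alpha\in\mathbb R^T$ with $\|\alpha\|_2\le2\|v\|_2$, $\|\alpha\|_\infty\le2\|v\|_\infty$ and*
$$\|v\|_*\le C\sqrt{q\varrho}\,\log T\sum_\delta\delta^{-3/2}\|\alpha_{I_\delta}\|_2 ,$$
*where $C$ is absolute.*

*Proof.* Let
$$\kappa(x)=\int_1^2e^{-s^2\|x\|^2/2}\,ds,\qquad \lambda_\delta=\frac{2\sqrt{\log T}}{\delta}.$$
The matrix $\mathsf K_{ji}=\kappa(\lambda_{\delta_i}(p_j-p_i))$ has unit diagonal, and its other entries lie in $[0,T^{-2}]$. So $\mathsf K-I$ has norm at most $1/2$ on both $\ell^2$ and $\ell^\infty$. Set $\alpha=\mathsf K^{-1}v$. Then $v_j=\sum_\delta g_\delta(p_j)$, where
$$g_\delta(p)=\sum_{i\in I_\delta}\alpha_i\,\kappa(\lambda_\delta(p-p_i)).$$

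Fix $\delta$ and write $\lambda=\lambda_\delta$. For $w\sim\mathcal N(0,I_q)$, define
$$\hat\alpha(\omega)=\sum_{j\in I_\delta}\alpha_je^{-\mathrm i\omega^\top p_j},\qquad H_w(t)=\operatorname{Re}\int_1^2e^{\mathrm i\lambda st}\,\hat\alpha(\lambda sw)\,ds .$$
Then $g_\delta(p)=\mathbb E_wH_w(w^\top p)$. By Plancherel's identity,
$$\mathbb E_w\|H_w''\|_{L^2}^2\le32\pi\lambda^3\,\mathbb E_w\!\int_1^2|\hat\alpha(\lambda sw)|^2ds=32\pi\lambda^3\sum_{i,j\in I_\delta}\alpha_i\alpha_j\mathsf K_{ji}\le C\lambda^3\|\alpha_{I_\delta}\|_2^2 .$$
Also,
$$\mathbb E[\|w\|^2m_w]\le(\mathbb E\|w\|^4\,\mathbb Em_w^2)^{1/2}\le Cq\varrho\sqrt{\log T}.$$
Jensen's inequality, (4) and Cauchy–Schwarz now give
$$\|(g_\delta(p_j))_j\|_*\le\mathbb E_w\big[\|w\|\sqrt{2m_w}\,\|H_w''\|_{L^2}\big]\le C\sqrt{q\varrho}\,(\log T)^{1/4}\lambda^{3/2}\|\alpha_{I_\delta}\|_2 .$$
Substitute the value of $\lambda$ and sum over $\delta$. ∎

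### B.3 From the training noise to fresh noise

Set $B=\sqrt d+2\sqrt{\log T}$ and $\Omega=[N]\times\{\|\epsilon\|\le B\}$. From now on, functions of $(n,\epsilon)$ are restricted to $\Omega$ and extended by zero. Since $\mathbb P(\|\epsilon\|>B)\le T^{-2}$, this changes $\operatorname{err}$ by at most $T^{-2}$.

Write $Z_i=(n(i),\epsilon_i)$. These variables are independent, and the average of their laws is the law of a fresh pair $(n,\epsilon)$. If $f$ interpolates, then $h_f(Z_i)=0$ for all $i$.

We need one counting fact.

> $(\ast)$ Take a subspace of $\mathbb R^m$ of dimension at most $D$, where $m\le T$, and clip each coordinate to $[-U,U]$, where $U\ge1$. The resulting set has an $\ell^\infty$-net of radius $1/T$ with at most $(CUT^2)^D$ elements.

To see this, round the clipped coordinates down to multiples of $1/T$. The rounded vector is determined by the position of the original vector relative to at most $CUT^2$ hyperplanes in $\mathbb R^D$.

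**Lemma 3.** *Let $d\le T$ and $S\le T^2$. Let $\mathcal E$ be a linear space of functions on $\Omega$ of dimension at most $D$, where $D\ge1$. Let $\Psi$ be a class of functions bounded by $B$. Both are deterministic. For independent uniform signs $\zeta_i$, put*
$$\Gamma=\mathbb E\sup_{\psi\in\Psi}\Big|\frac1T\sum_i\zeta_i\psi(Z_i)\Big|.$$
*With probability at least $1-T^{-2}$, every $h\in\mathcal E+S\operatorname{conv}(\pm\Psi)$ that vanishes at all the $Z_i$ satisfies*
$$\mathbb E\min\{|h|,1\}\le2S\Gamma+C\sqrt{D\log T/T}.$$

*Proof.* Let $\chi(t)=\min\{|t|,1\}$, and let
$$\Phi=\sup_h\Big[\mathbb E\chi(h)-\frac1T\sum_i\chi(h(Z_i))\Big],$$
where the supremum is over the whole class. By bounded differences, $\Phi\le\mathbb E\Phi+\sqrt{\log T/T}$ with the stated probability. By symmetrization,
$$\mathbb E\Phi\le2\,\mathbb E\sup_h\frac1T\sum_i\zeta_i\chi(h(Z_i)).$$

Condition on the sample, and write $h=e+g$ with $e\in\mathcal E$ and $g\in S\operatorname{conv}(\pm\Psi)$. Since $|g|\le BS$, clipping $e$ at $U=BS+1$ does not change $\chi(e+g)$. By $(\ast)$, we may restrict $(e(Z_i))_i$ to a set of $T^{CD}$ vectors, at the price of an error $1/T$.

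For each of these vectors, contraction bounds the expected supremum over $g$ by $S\,\mathbb E_\zeta\sup_\psi|T^{-1}\sum_i\zeta_i\psi(Z_i)|$. That supremum changes by at most $2/T$ when one sign changes, so it is sub-Gaussian about its mean with variance factor $1/T$. Taking the maximum over the $T^{CD}$ vectors therefore adds at most $C\sqrt{D\log T/T}$. Averaging over the sample finishes the proof. ∎

## C Proofs of Results in Section 4

### C.1 Proof of Proposition 1

**Lemma 4.** *Fix an integer $A\ge2$, and let $q\to\infty$ with $q\log q\le T\le q^A$. Let $z_1,\dots,z_T\sim\mathcal N(0,I_q)$ and $\xi\sim\mathcal N(0,I_T)$ be independent. With respect to the points $z_i$, w.h.p. $\|\xi\|_*\le C\sqrt{T/q}$.*

*Proof.* **Step 1: an activation.** Put $s=2A+4$. We claim there is an even, compactly supported, continuous piecewise linear $\phi$ such that
$$\mathbb E[\phi(G)G^j]=0\ \ (0\le j<s),\qquad\mathbb E\phi(G)^2=1,\qquad\mathbb E[\phi(G)^2(G^2-1)]=0 .$$
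The first family consists of finitely many linear conditions. So it has a nonzero even piecewise linear solution $\phi_0$ supported in $\{|t|\le1\}$, and another, $\phi_1$, supported in $\{1\le|t|\le2\}$. The last expectation is negative for $\phi_0$ and positive for $\phi_1$. Since $\phi_0\phi_1=0$, a linear combination satisfies all the conditions.

Let $G,G'$ be standard normal with correlation $t$. The Hermite expansion of $\phi$ has only even degrees $\ge s$. That of $\phi^2-1$ has only even degrees $\ge4$. Mehler's formula gives
$$k(t):=\mathbb E\,\phi(G)\phi(G')\in[0,t^s],\qquad k_2(t):=\mathbb E\,\phi(G)^2\phi(G')^2\in[1,1+Ct^4].$$

**Step 2: a Riesz product.** Let $\beta=\eta\sqrt{q/T}$, where the constant $\eta\in(0,1/2]$ satisfies $2\eta\sqrt A\,\|\phi\|_\infty\le1$. For $w$ uniform on the unit sphere, define
$$L(w)=\prod_{j=1}^T\big(1+\beta\xi_j\phi(w^\top z_j)\big),\qquad v_i=\beta^{-1}\,\mathbb E_w\big[L(w)\phi(w^\top z_i)\big].$$
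W.h.p. $\|\xi\|_\infty\le2\sqrt{A\log q}$. Since $\beta\le\eta/\sqrt{\log q}$, we then have $L\ge0$ everywhere. On this event, (4) and Jensen's inequality give
$$\|v\|_*\le C\beta^{-1}\,\mathbb E_wL(w).\tag{5}$$

Let $t=w^\top w'$ for two independent uniform unit vectors. Its density is at most $C\sqrt q\,e^{-(q-3)t^2/2}$. Hence, for each fixed even $j$,
$$\mathbb E\big[t^je^{qt^2/4}\big]\le C_jq^{-j/2}.\tag{6}$$
Moreover,
$$(1+\beta^2k(t))^T\le e^{qt^s/4}\le1+qt^se^{qt^2/4}.\tag{7}$$
Averaging over the independent pairs $(z_j,\xi_j)$ gives $\mathbb EL(w)=1$ and $\mathbb E[L(w)L(w')]=(1+\beta^2k(t))^T$. So $\mathbb E_wL(w)$ has mean one and variance at most $Cq^{1-s/2}$. By (5), w.h.p. $\|v\|_*\le C\sqrt{T/q}$.

**Step 3: $v$ is close to $\xi$.** The same independence gives $\mathbb E[\xi_iv_i]=\mathbb E\phi(G)^2=1$ and
$$\mathbb Ev_i^2=\mathbb E_t\Big[(1+\beta^2k(t))^{T-1}\big(\beta^{-2}k(t)+k_2(t)\big)\Big].$$
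By (6), (7) and $\beta^{-2}\le Cq^{A-1}$,
$$\mathbb E(v_i-\xi_i)^2=\mathbb Ev_i^2-1\le C\big(q^{1-s/2}+q^{A-1-s/2}+q^{-2}\big)\le Cq^{-2}.$$
Markov's inequality shows that w.h.p. $\|v-\xi\|_2\le\sqrt T\,q^{-3/4}$.

**Step 4: exact interpolation.** Since $T$ is polynomial in $q$, chi-square tail bounds show that w.h.p. $\|z_i\|\le2\sqrt q$ and $\|z_i-z_j\|\ge\sqrt q$ for all $i\ne j$. Lemma 2, with every $\delta_i=\sqrt q$, gives
$$\|\xi-v\|_*\le C\log T\,\|\xi-v\|_2=o(\sqrt{T/q}).$$
The triangle inequality completes the proof. ∎

To prove Proposition 1, choose coordinates with $\mathcal S=\mathbb R^r\times\{0\}$. Put $q=d-r$, and write $\epsilon_i=(\xi_i,z_i)\in\mathbb R^r\times\mathbb R^q$. If $T<q\log q$, add independent dummy pairs until there are $\lceil q\log q\rceil$ of them.

Apply Lemma 4, with a larger $A$, to each of the $r$ coordinates. This gives a network $g:\mathbb R^q\to\mathbb R^r$ with $g(z_i)=\xi_i$ and $R(g)\le C\sqrt{T/d+\log d}$. For $y=(y',y'')\in\mathbb R^r\times\mathbb R^q$, set
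$$f(y)=\big(y'-\sigma g(y''/\sigma),\ 0\big).$$
Then $f(y_i)=x_{n(i)}$. By homogeneity of the ReLU, $R(f)\le R(g)$. ∎

### C.2 Proof of Proposition 2

It suffices to bound the error in each of the $r$ output coordinates. A unit contributes a multiple of $[w^\top\epsilon+\beta_n]_+$ to $h_f$, where $\beta_n=(w^\top x_n+b)/\sigma$. The vector $\beta=(\beta_n)_n$ lies in a fixed subspace $W\subset\mathbb R^N$ of dimension at most $r+1$.

Let $\mathcal E$ consist of the sums of a function of $n$ and a linear function of $\epsilon$, so that $D=N+d$. Let
$$\Psi=\big\{\psi_{w,\beta}=[w^\top\epsilon+\beta_n]_+-[\beta_n]_+\ :\ \|w\|=1,\ \beta\in W\big\}.$$
These functions are bounded by $B$, and each coordinate of $h_f$ lies in $\mathcal E+S\operatorname{conv}(\pm\Psi)$.

We now bound $\Gamma$. On $\Omega$, clipping the entries of $\beta$ to $[-B,B]$ does not change $\psi_{w,\beta}$. By $(\ast)$, we may restrict $\beta$ to a set of $T^C$ vectors, which changes $\Gamma$ by at most $2/T$. At the price of a constant factor, we may also replace the signs by standard normal variables $g_i$.

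Condition on the sample, and fix $\beta$ and an overall sign. Since
$$|\psi_{w,\beta}(Z_i)-\psi_{w',\beta}(Z_i)|\le|(w-w')^\top\epsilon_i|,$$
the Sudakov–Fernique inequality gives
$$\mathbb E_g\sup_w\ \pm\sum_ig_i\psi_{w,\beta}(Z_i)\le\mathbb E_g\Big\|\sum_ig_i\epsilon_i\Big\|\le\Big(\sum_i\|\epsilon_i\|^2\Big)^{1/2}.$$
We also have $|\psi_{w,\beta}(Z_i)|\le|w^\top\epsilon_i|$. So the supremum is a Lipschitz function of $g$, with constant at most the operator norm of the matrix with rows $\epsilon_i$. This norm has expectation at most $\sqrt T+\sqrt d\le2\sqrt T$.

Gaussian concentration and the maximal inequality over the $2T^C$ choices now give
$$\Gamma\le C\Big(\sqrt{d/T}+\sqrt{\log T/T}\Big)\le C\sqrt{d/T}.$$
Apply Lemma 3, using $\log T\le A\log d$. ∎

### C.3 Proof of Theorem 1

*(a)* Here $T/d=o(N^2)$ and $\log d\le N$. Proposition 1 gives $R^*=o(N)$, and Lemma 1(a) applies.

*(b)* By (2), $R^*\le(2+o(1))N$. Proposition 2 with $S=3N$ gives
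$$\operatorname{err}(f)\le C\Big(\sqrt{Nd/M}+\sqrt{(N+d)/M}\Big)=:\varepsilon\to0,$$
where we used $\log d\le N$. Lemma 1(b) with $\eta=\sqrt\varepsilon$ yields
$$(2-o(1))N\le R_u(f)\le R(f)\le(2+o(1))N.$$

*(c)* The upper bound follows from (2) and Proposition 1, since eventually $T\ge d\log d$. For the lower bound, let $S=c\min\{N,\sqrt{T/d}\}$ with $c\le1/4$, and suppose $R^*\le S$. Lemma 1(b) gives $\operatorname{err}(f)\ge1/64$. Proposition 2 gives $\operatorname{err}(f)\le Cc+o(1)$. These are incompatible for small $c$. ∎

### C.4 Proof of Corollary 1

*(a)* Fix an orthonormal basis of $\mathcal S$. In each coordinate, take the staircase through the distinct values of that coordinate, with $\rho=2\sigma\sqrt{\log T}$. For small $\sigma$, each staircase costs at most $3N$, and their sum interpolates w.h.p. Apply Proposition 2 with $S=3rN$.

*(b)* By Proposition 1, w.h.p. $R^*\le S$ for a deterministic $S$ with $1\le S=o(N)$. Assign each clean point to one of the lines. The lines with fewer than $\sqrt{NS}$ points hold $o(N)$ points in total. For each other line, the cost is negligible compared with its number of points. Lemma 1(a) then shows that the mean of $\|h_f\|^2$ over those points is at least $1-o(1)$. ∎

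## D Proofs of Results in Section 5

### D.1 Proof of Proposition 3

Take $u=e_1$, and write $\epsilon_i=(\xi_i,z_i)\in\mathbb R\times\mathbb R^{d-1}$. This time we recognize a sample both by its orthogonal noise and by its position along the line. Let $\Lambda(y',y'')=(y'/N,\ y''/\sigma)$ and
$$p_i=\Lambda y_i=\Big(\frac{n(i)+\sigma\xi_i}N,\ z_i\Big).$$
If $g(p_i)=\xi_i$ for all $i$, then $f(y)=u\,(y'-\sigma g(\Lambda y))$ interpolates. Since $\sigma\|\Lambda\|\le1$, we get $R^*\le\|\xi\|_*$, with respect to the points $p_i$.

W.h.p., $\|\xi\|_\infty$ and $\max_i\|p_i\|$ are at most $C\sqrt{\log T}$, and $\sigma\|\xi\|_\infty\le1/2$. On this event, the number of ordered pairs $i\ne j$ with $\|p_i-p_j\|<\delta$ is at most
$$Q(\delta)=\#\{(i,j):\ i\ne j,\ |n(i)-n(j)|<\delta N+1,\ \|z_i-z_j\|<\delta\}.$$

Let $\delta_0=T^{-1/d}$. Since $T\le N^2$, we have $\delta_0N\ge1$. For $\delta\le\delta_0$, each $i$ has at most $5T\delta_0$ partners $j$ that meet the index condition. Each of them meets the condition on $z$ with probability at most $C\delta^{d-1}$. Using $d\ge4$,
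$$\mathbb EQ(\delta)\le CT^2\delta_0\,\delta^{d-1}=CT(\delta/\delta_0)^{d-1}\le CT(\delta/\delta_0)^3.\tag{8}$$
In particular, w.h.p. $Q(\delta_0/T)=0$.

For $i\in[T]$, let $\delta_i$ be the largest number $2^{-j}\delta_0$, with $j\ge0$, that does not exceed the distance from $p_i$ to its nearest neighbor. W.h.p. only the first $O(\log T)$ values of $j$ occur. We have $|I_{\delta_0}|\le T$, and $|I_\delta|\le Q(2\delta)$ for $\delta<\delta_0$. By (8),
$$\mathbb E\big[\delta^{-3/2}Q(2\delta)^{1/2}\big]\le C\sqrt T\,\delta_0^{-3/2}=CT^\theta.$$
By Markov's inequality, w.h.p.
$$\sum_\delta\delta^{-3/2}|I_\delta|^{1/2}\le T^\theta\log^2T.$$
Lemma 2, with $\|\alpha_{I_\delta}\|_2\le2|I_\delta|^{1/2}\|\xi\|_\infty$, now gives $\|\xi\|_*\le CT^\theta\log^{15/4}T$. ∎

### D.2 Proof of Proposition 4

We approximate each unit by a member of a fixed linear space, with an error supported near the boundary of the unit. A boundary may cross any number of clusters, so we treat each scale separately.

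**Step 1: nets.** Let $\mathcal A$ be the $(d+1)$-dimensional space of affine functions of $y=x_n+\sigma\epsilon$, viewed as functions of $(n,\epsilon)$. Each unit contributes a multiple of $[\ell]_+$ to $u^\top h_f$, where
$$\ell(n,\epsilon)=w^\top\epsilon+\beta_n,\qquad \|w\|=1,\qquad \beta_n=(w^\top x_n+b)/\sigma .\tag{9}$$
Note that $\ell\in\mathcal A$ and that $\beta_n$ is monotone in $n$.

Let $I\subset[N]$ be a dyadic interval of length $L$. Let $\mathcal L_I$ be the set of functions (9) with $|\beta_n|\le B$ for all $n\in I$. Give $\mathcal A$ the norm
$$\|\ell\|_I=\sup\{|\ell(n,\epsilon)|:\ n\in I,\ \|\epsilon\|\le B\}.$$
For $\ell\in\mathcal L_I$ we have $B\le\|\ell\|_I\le2B$.

Define $\delta$ and $\delta_L$ by
$$\delta^{-\bar d}=\frac{T}{B^{\bar d}\log^4T},\qquad\delta_L=\min\{1,\ \delta(N/L)^{1/3}\}.$$
Choose a maximal set $\mathcal N_I\subset\mathcal L_I$ whose normalizations $\ell/\|\ell\|_I$ are $\delta_L/(2B)$-separated. These lie on the unit sphere of a $(d+1)$-dimensional normed space. Comparing volumes in a shell around this sphere gives
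$$|\mathcal N_I|\le C(B/\delta_L)^d\le C(B/\delta_L)^{\bar d}.$$

**Step 2: the linear space.** Let $\mathcal E$ be spanned by:

- the functions that are affine in $\epsilon$ for each $n$ separately;
- the functions $a\cdot\mathbf 1\{n\in I,\ \ell_0>0\}$, where $a\in\mathcal A$, $I$ is dyadic, and $\ell_0\in\mathcal N_I$.

Since $\bar d\ge3$, both $\dim\mathcal E$ and the number of pairs $(I,\ell_0)$ are at most
$$CN+CB^{\bar d}\sum_{L}\frac NL\Big(1+\delta^{-\bar d}\Big(\frac LN\Big)^{\bar d/3}\Big)\le CB^{\bar d}\big(N+\delta^{-\bar d}\log N\big)\le\frac{CT}{\log^3T}=:D .$$
The sum is over powers of two $L\le N$. The last step uses $B\le C\sqrt{\log T}$ and $M\ge\log^{\bar d+3}T$.

**Step 3: the remainders.** For $\ell\in\mathcal L_I$, choose $\ell_0\in\mathcal N_I$ whose normalization is within $\delta_L/(2B)$ of that of $\ell$. Let $\Psi$ be the set of all the resulting functions
$$\psi=\big([\ell]_+-\ell\,\mathbf 1\{\ell_0>0\}\big)\mathbf 1\{n\in I\}.$$
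Wherever $\psi\ne0$, we have $\ell\ell_0\le0$. Both normalized functions then have absolute value at most $\delta_L/(2B)$, so $|\ell|,|\ell_0|\le\delta_L$. Therefore
$$|\psi|\le F_{I,\ell_0}:=\delta_L\,\mathbf 1\{n\in I,\ |\ell_0|\le\delta_L\}\le1.$$
For each $n$, the expression (9) is normal with variance one. Hence $\mathbb EF_{I,\ell_0}^2\le\delta_L^3L/N\le\delta^3$.

Now take any $\ell$ of the form (9). The set $\{n:|\beta_n|\le B\}$ is an interval, so it is a disjoint union of at most $C\log N$ dyadic intervals. On each of them, $[\ell]_+$ is a member of $\mathcal E$ plus a member of $\Psi$. For every other $n$, it is affine on $\{\|\epsilon\|\le B\}$. Consequently,
$$R(f)\le S\quad\Longrightarrow\quad u^\top h_f\in\mathcal E+CS\log N\cdot\operatorname{conv}(\pm\Psi).\tag{10}$$

**Step 4: the Rademacher average.** Each envelope $F=F_{I,\ell_0}$ takes values in $[0,1]$. Since $e^x\le1+2x$ on that interval,
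$$\mathbb E\exp\Big(\sum_iF(Z_i)^2\Big)\le\exp(2T\delta^3).$$
For large $T$ there are at most $T$ envelopes, so
$$\mathbb E\max_F\sum_iF(Z_i)^2\le2T\delta^3+\log T.$$

For fixed $(I,\ell_0)$, the map $\ell\mapsto\psi$ is $1$-Lipschitz from $\|\cdot\|_I$ to the supremum norm. Thus $\Psi$ contains a uniform $1/T$-net of size $T^C$. The maximal inequality over this net gives
$$\Gamma\le\frac1T+\frac{C\sqrt{\log T}}T\sqrt{2T\delta^3+\log T}\le CT^{-\theta}\log^{7/2}T,$$
because $\delta^3\le CT^{-3/\bar d}\log^6T$ and $\theta\le1$.

Finally, Lemma 3 and (10) yield
$$\operatorname{err}(f)\le CS\,T^{-\theta}\log^{9/2}T+C/\log T,$$
which implies the proposition for large $T$. ∎

### D.3 Proof of Theorem 2

We have $\log N\le\log T\le(A+1)\log N$. Also $\theta\ge1/2$ and
$$T^\theta=N\,(M/N^\gamma)^\theta.$$
Take $C$ large.

*(a)* Here $M\le N$ and $T^\theta\le N/\log^{C/2}N$. Proposition 3 gives $R^*=o(N)$, and Lemma 1(a) applies.

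*(b)* Here $T^\theta\ge N\log^{C/2}N$. By (2) and Proposition 4 with $S=3N$, we have $\operatorname{err}(f)=o(1)$. The claims about $R(f)$ and $R_u(f)$ follow from (2) and Lemma 1(b), as in Theorem 1(b).

*(c)* For $M\le N$, the upper bound follows from (2) and Proposition 3. For $M>N$ we have $T^\theta\ge N$, so (2) alone suffices. For the lower bound, put $S=\min\{N/4,\ T^\theta/\log^6T\}$. If $R^*\le S$, then Lemma 1(b) gives $\operatorname{err}(f)\ge1/64$, while Proposition 4 gives $\operatorname{err}(f)=o(1)$. Hence w.h.p. $R^*>S$. ∎
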